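\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\calerr}{calerr}
\DeclareMathOperator{\bin}{bin}
\newcommand{\E}{\mathbb E}

\title{Exact Exponents for Sequential Calibration Beyond the $\ell_1$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster is \emph{calibrated} if each probability it announces is close
to the frequency of ones on the rounds where it was announced. The cumulative
$\ell_r$-calibration error sums the $r$-th power of this gap over $T$ rounds.
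Its minimax exponent was recently characterized for $r=1$. For $r=2$, the
original score of Foster and Vohra \cite{FV}, the known upper bound is
$\widetilde O(T^{1/3})$.
We characterize the minimax exponent against oblivious adversaries for every
$r\ge1$, in terms of the tradeoff between space and time in the
sign-preservation-with-reuse game. For $r=2$ this gives expected error
$O(T^{0.2746})$ on every fixed sequence. If $\kappa$ is the growth exponent of
the game with equal space and time, the minimax error is polynomial in $T$ for
$r<2+\kappa$ and bounded for $r>2+\kappa$, where $2.5699\le2+\kappa<2.8238$.
For $2+\kappa<r<3$, an adaptive adversary still forces polynomial error. Thus
adaptivity, which does not affect the $\ell_1$ exponent, does affect the
exponent in other norms.
\end{abstract}

\section{Introduction}

Calibration asks that announced probabilities can be taken at face value
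\cite{Dawid}. Of the days with a forecast of $70\%$, about $70\%$ should be
rainy. In \emph{sequential calibration}, a forecaster announces $p_s\in[0,1]$
on each round $s\in[T]$ and then sees an outcome $y_s\in\{0,1\}$. Let $N_T(p)$
count the rounds with forecast $p$, and let
$R_T(p):=\sum_{s\le T:\,p_s=p}(y_s-p)$ be their \emph{residual}. For $r\ge1$,
the \emph{cumulative $\ell_r$-calibration error} is
\[
  \calerr_r(T):=\sum_{p:\,N_T(p)>0}N_T(p)\left|\frac{R_T(p)}{N_T(p)}\right|^r .
\]
The case $r=2$ is the score used by Foster and Vohra \cite{FV}, and is the
calibration term of the Brier score.

Progress on $r=1$ has come from a combinatorial game, \emph{sign preservation
with reuse} (SPR). We write $\opt(n,t)$ for its value with $n$ cells and $t$
rounds. Qiao and Valiant \cite{QV} used the first version of the game for
lower bounds, and Dagan et al.\ \cite{Dagan} used it to improve the classical
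$O(T^{2/3})$ upper bound. Dai and Fishelson \cite{DF} proved
$\opt(n,t)=O(n^\alpha t^\beta)$ with explicit exponents satisfying
$\alpha+\beta<0.9658$, and deduced the first explicit calibration exponent
below $2/3$. Noarov \cite{Noarov} then showed that SPR determines the $\ell_1$
exponent exactly, and that this exponent is the same for oblivious and adaptive
adversaries; see also \cite{Exponent}.

Much less is known for $r>1$. The best upper bounds we know of in the
literature are $\widetilde O(T^{1/3})$ for $r=2$ \cite{FH,LSS} and
$\widetilde O(T^{1/(r+1)})$ for $r>2$ \cite{HLSS}. They hold against adaptive
adversaries and do not use sign preservation. We ask whether SPR determines the
rate in every $\ell_r$ norm, and whether adaptivity remains irrelevant.

\subsection{Our contributions}

Let $V_r(T):=\inf\max_{y\in\{0,1\}^T}\E[\calerr_r(T)]$, where the infimum is
over randomized forecasters. This is the minimax error against an
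\emph{oblivious} adversary. Let $\theta(r)$ be the least $\theta\ge0$ such that
\begin{equation}\label{eq:theta}
  \frac{n\cdot\opt(n,t)}{\max\{n,t\}^{r-1}}=O\bigl((n^2t)^{\theta}\bigr)
  \qquad\text{uniformly over }n,t\ge1,
\end{equation}
and let $\kappa$ be the least exponent with $\opt(n,n)=O(n^\kappa)$. Both exist
by Lemma~\ref{lem:exponents}.

\begin{theorem}[Main result]\label{thm:main}
For every fixed $r\ge1$,
\[
  V_r(T)=T^{\theta(r)+o(1)} .
\]
We have $\theta(r)>0$ if and only if $r<2+\kappa$. If $r>2+\kappa$, then
$V_r(T)=\Theta(1)$.
\end{theorem}

Known results now give numerical bounds in every norm.

\begin{corollary}\label{cor:numbers}
We have $2.5699\le2+\kappa<2.8238$ and
$\theta(r)\le\max\{0,\frac{200}{329}-\frac{r-1}3\}$. Moreover,
$V_2(T)=O(T^{0.2746})$ and $V_2(T)=\Omega(T^{0.1899})$.
\end{corollary}

Let $V_r^{\rm ad}(T)$ be the minimax expected error against an \emph{adaptive}
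adversary, who sees all earlier forecasts but not the current one.
Theorem~\ref{thm:main} is false for such an adversary.

\begin{theorem}[Separation]\label{thm:separation}
If $2+\kappa<r<3$, and in particular if $2.8238\le r<3$, then $V_r(T)=O(1)$ and
$V^{\rm ad}_r(T)=T^{\Omega(1)}$.
\end{theorem}

\paragraph{Related work and approach.}
The case $r=1$ of the characterization is due to Noarov \cite{Noarov}, and we
use several ideas from the work on that case. The minimax step that gives the
forecaster access to conditional means is due to Hart \cite{Hart}. Placing bias
on the side chosen by an SPR labeler and removing it later comes from
\cite{Dagan,DF}, as do labelers that trade one sign type against the other.
Tracking observed residuals appears in \cite{Narrowing}. Noarov uses reciprocal
weights for the two signs, composes a sequence with a reversed one, and groups
visits into runs; Sections~\ref{sec:labeling} and~\ref{sec:upper} use related
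devices. Products of pointer strategies and epochs of independent outcomes go
back to \cite{QV}, and oblivious pointers under which either sign is likely to
survive are used in \cite{Dagan,Noarov}. The new difficulty for $r>1$ is that
the error depends on the counts $N_T(p)$ as well as on the residuals.

\paragraph{A forecaster that controls its counts.}
A residual is expensive at a value that has rarely been used. Our forecaster
starts using each value after a random delay, so a fixed sequence is unlikely
to abandon the value while its count is small. The rounds skipped during these
delays form a shorter instance, which we solve recursively. The resolution of
each forecast is chosen by a labeler that may abstain.

\paragraph{A matching adversary.}
For $r>1$, a forecaster can reduce the cost of a residual by spreading it over
many rounds. We limit this by randomly shifting a pointer strategy so that it
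uses no cell too often. We then bound the part of each residual that exceeds a
small multiple of its count.

\paragraph{Scope.}
As for $r=1$, the exponent is expressed through the game, and we do not have a
closed form for it. Our forecaster knows $T$ and is not computationally
efficient. We do not determine the adaptive exponent for $1<r<3$.

\section{Preliminaries}\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$ and $z_+:=\max\{z,0\}$. Constants may depend
on $r$.

\subsection{Sequential calibration}

The function $(N,R)\mapsto|R|^r/N^{r-1}$ is convex and positively homogeneous,
hence subadditive. Splitting the rounds of one forecast value into groups can
therefore only increase the sum defining $\calerr_r$, and pooling the rounds of
several values can only decrease it. For every $\eta>0$,
\begin{equation}\label{eq:excess}
  |R|^r/N^{r-1}\ge\eta^{r-1}(|R|-\eta N)_+ .
\end{equation}
Since $|R_T(p)|\le N_T(p)$, the error is nonincreasing in $r$. Also
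$V_r(T)\ge2^{-r}$, because on a constant sequence the error is at least
$|y_1-p_1|^r$.

\subsection{Sign-preservation-with-reuse game}

SPR \cite{Dagan} lasts for at most $t$ rounds on a row of $n$ cells, all empty
at first. In each round the \emph{pointer} either stops or names an empty cell.
The \emph{labeler} may erase minuses to its left and pluses to its right, and
then writes a sign in it. The value $\opt(n,t)$ is the number of signs left
when the pointer maximizes this number and the labeler minimizes it.

We work with the following \emph{sequence form}. The pointer makes at most $t$
requests $x_1,x_2,\ldots\in[n]$, with repetitions allowed, and the labeler
answers each one with a sign. Request $i$ is \emph{rising} if $x_j>x_i$ for all
$j>i$, and \emph{falling} if $x_j<x_i$ for all $j>i$. It is \emph{weakly} rising
or falling if the non-strict inequalities hold. A plus on a rising request, or
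a minus on a falling request, \emph{survives}. The pointer \emph{forces}
$(P,M)$ on $(n,t)$ if it can guarantee to stop with at least $P$ surviving
pluses or at least $M$ surviving minuses. Let $k(n,t)$ be the largest $k$ for
which it forces $(k,k)$. This function is nondecreasing in both arguments, and
$1\le k(n,t)\le\min\{n,t\}$.

\begin{lemma}\label{lem:product}
We have $k(n,t)\le\opt(n,t)\le2k(n,t)$. If the pointer forces $(P,M)$ on
$(n,t)$ and $(P',M')$ on $(n',t')$, then it forces $(PP',MM')$ on $(nn',tt')$.
\end{lemma}

\begin{proof}
An optimal SPR labeler can play the sequence form: it answers a request at an
occupied cell with the sign already there, without making a move. Every
survivor then occupies its own cell of the board, so $k\le\opt$. By
determinacy, some labeler for the sequence form leaves at most $k$ survivors of
each sign. If it plays SPR and erases whatever it may, every sign on the board
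is a survivor. Thus $\opt\le2k$.

For the product, which follows \cite{QV}, divide the row into $n$ groups of
$n'$ cells and play the first strategy on the groups. For each request, play
the second strategy afresh inside the requested group. Regard the answer as a
plus if this inner game ends with $P'$ surviving pluses, and as a minus
otherwise. Each surviving outer plus then contains $P'$ surviving pluses, and
each surviving outer minus contains $M'$ surviving minuses.
\end{proof}

\begin{lemma}\label{lem:exponents}
The exponents $\kappa$ and $\theta=\theta(r)$ exist and lie in $[0,1]$. For all
$n,t\ge1$,
\begin{equation}\label{eq:constant-free}
  k(n,t)\le\max\{n,t\}^\kappa
  \qquad\text{and}\qquad
  \frac{n\,k(n,t)}{\max\{n,t\}^{r-1}}\le(n^2t)^\theta .
\end{equation}
Moreover, $\theta\ge1-r/2$ and $3\theta\ge2+\kappa-r$, and $\theta=0$ if and
only if $r\ge2+\kappa$.
\end{lemma}

\begin{proof}
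Lemma~\ref{lem:product} gives $\opt(n^J,t^J)\ge k(n,t)^J$. Apply
\eqref{eq:theta} at $(n^J,t^J)$, take $J$-th roots, and let $J\to\infty$. This
shows that, for any exponent, \eqref{eq:theta} implies the second inequality in
\eqref{eq:constant-free}. The converse follows from $\opt\le2k$. That
inequality is a closed condition on $\theta$ and holds for $\theta=1$, so a
least $\theta\ge0$ exists. The same argument applies to $\kappa$, and
monotonicity of $k$ gives the first inequality.

Taking $t=1$ gives $\theta\ge1-r/2$, and taking $t=n$ gives
$\kappa\le3\theta+r-2$. If $r\ge2+\kappa$, the first inequality in
\eqref{eq:constant-free} implies the second with $\theta=0$.
\end{proof}

\section{Overview of Theorem~\ref{thm:main}}

Section~\ref{sec:labeling} constructs the labelers, Section~\ref{sec:upper}
proves the upper bound, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:final} combines them. This section is informal.

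\subsection{Overview of Sections~\ref{sec:labeling} and~\ref{sec:upper}}

Suppose the conditional mean of the outcomes stays in a cell of width $1/n$ for
$\rho\ge n^2$ rounds before moving on. A plus tells the forecaster to predict
about $1/n$ below the mean. This builds a positive residual of order $\rho/n$,
which can be removed if the mean later moves left. If the mean leaves early,
however, noise may have produced a residual of order $n$ with either sign. The
labeler does not control that sign.

We therefore let the labeler \emph{abstain}, which sends the round to cells of
half the width. The noise at the finer scale is removed unless the mean never
returns to one side of the coarse cell. For every $\lambda\ge1$, we give a
labeler with $O(H/\lambda)$ surviving signs and $O(H\lambda)$ abstentions of
this costly kind. Here $H$ obeys the same power bounds as $\opt$. The parameter
$\lambda$ balances the deliberate bias at one scale against the noise at the
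next.

It remains to make the counts large. A deterministic scheduler assigns rounds
to \emph{accounts}, each with a fixed forecast value. Each account then
declines a random number of its first rounds. The schedule is independent of
these delays, so a small positive count is unlikely. This step requires an
oblivious adversary.

\subsection{Overview of Section~\ref{sec:lower}}

The adversary turns each of $t$ requests into an epoch of about $n^2$ outcomes,
so $T\approx n^2t$. A surviving sign represents a residual of order $n$. If the
requests are spread evenly, the corresponding count is about
$n^2\max\{1,t/n\}$. The error is then about
\[
  \opt(n,t)\cdot\frac{n^r}{(n^2\max\{1,t/n\})^{r-1}}
  =\frac{n\cdot\opt(n,t)}{\max\{n,t\}^{r-1}},
\]
which explains \eqref{eq:theta}. To handle arbitrary forecasters, we use
\eqref{eq:excess} and allow each value a residual of $\eta N$ free of charge.
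A value at distance $d$ from the mean uses up this allowance at rate $d$. A
harmonic sum over the distances shows that all the allowances together cover
only a small fraction of the rounds.

\section{A labeling strategy with abstention}\label{sec:labeling}

Dai and Fishelson \cite[Lemma~4.3]{DF} give labelers whose guarantees for the
two signs can be traded at a fixed product. The next theorem shows that every
bound on SPR has such a version, and combines two of these labelers. Define
\[
  H(n,t):=\sqrt{k(n^2,t^2)} .
\]
This function is nondecreasing, and \eqref{eq:constant-free} holds with $H$ in
place of $k$.

\begin{theorem}\label{thm:labeler}
Let $n,t\ge1$, $\lambda\ge1$ and $H=H(n,t)$. There is a deterministic online
rule that labels any sequence of at most $t$ requests in $[n]$ with $+1$, $-1$
or $0$, so that at the end:
\begin{enumerate}
  \item at most $H/\lambda$ cells contain a weakly rising request labeled $+1$,
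  and at most $H/\lambda$ cells contain a weakly falling request labeled $-1$;
  \item at most $2H\lambda$ cells contain a weakly rising or weakly falling
  request labeled $0$.
\end{enumerate}
If $\lambda=1$, the rule never uses the label $0$.
\end{theorem}

\begin{proof}
We claim that for every $\nu>0$, some labeler for the sequence form leaves at
most $H/\nu$ surviving pluses and at most $H\nu$ surviving minuses. Otherwise,
by determinacy, the pointer forces $(P,M)$ for some $P>H/\nu$ and $M>H\nu$. By
reflection it also forces $(M,P)$. Lemma~\ref{lem:product} then gives
$k(n^2,t^2)\ge PM>H^2$, a contradiction.

Define a rule $\mathcal L_\nu$ that forwards some requests to this labeler. If
the requested cell holds a sign that currently survives in the forwarded
sequence, $\mathcal L_\nu$ repeats that sign. Otherwise it forwards the request
and copies the answer. Suppose a weakly rising request receives a plus. Its
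cell then holds a surviving plus. Later requests at this cell are not
forwarded, and requests at larger cells do not affect the plus. So at most
$H/\nu$ cells contain a weakly rising plus. Likewise, at most $H\nu$ cells
contain a weakly falling minus.

Run $\mathcal L_\lambda$ and $\mathcal L_{1/\lambda}$ on all requests. Output
$+1$ if $\mathcal L_\lambda$ answers plus, $-1$ if both answer minus, and $0$
otherwise. Item~1 follows from the plus bound for $\mathcal L_\lambda$ and the
minus bound for $\mathcal L_{1/\lambda}$. A request labeled $0$ received a minus
from $\mathcal L_\lambda$ and a plus from $\mathcal L_{1/\lambda}$, which gives
item~2. If $\lambda=1$, the two rules coincide.
\end{proof}

\section{From sign-preservation bounds to
\texorpdfstring{$\ell_r$}{l\_r}-calibration}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $1\le r\le3$. Then $V_r(T)=O\bigl(T^{\theta(r)}(\log T)^{O(1)}\bigr)$. If
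also $r>2+\kappa$, then $V_r(T)=O(1)$.
\end{theorem}

We first construct a \emph{pass}, which may decline to forecast on some rounds,
and analyze it in Lemma~\ref{lem:pass}. The theorem follows by chaining passes.
Throughout this section, $\theta:=\theta(r)$ and $q:=\min\{r-1,1\}$.

\subsection{Description of the strategy}

\paragraph{Conditional means.}
Fix a distribution on $\{0,1\}^T$ that is known to the forecaster, and let
$e_s:=\E[y_s\mid y_1,\dots,y_{s-1}]$. A pass with \emph{budget} $S$ is offered
at most $S$ of the rounds. Whether round $s$ is offered is a function of
$y_1,\dots,y_{s-1}$. On an offered round, the pass sees $e_s$ and either
forecasts or declines. Its random choices are independent of the outcomes. We
allow forecasts outside $[0,1]$ for now.

Assume $S\ge S_0$ for a large constant $S_0$. Put $\Lambda:=\ln S$ and
$L:=\Lambda^5$, and let $n_0$ be the largest power of two with
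$n_0\le S^{1/5}$. The notation $\lesssim$ hides a constant times a fixed power
of $\Lambda$.

\paragraph{Levels and classes.}
The \emph{levels} are $n=n_0,2n_0,4n_0,\dots$. At level $n$, a round with mean
$e$ has \emph{cell} $x=\min\{\lfloor ne\rfloor,n-1\}$.
Algorithm~\ref{alg:scheduler} determines which rounds reach each level. The
rounds that reach a level are divided into three \emph{lanes} according to
$x\bmod3$.

Two rounds of a lane are in the same \emph{plus-run} if they have the same cell
and no round of the lane between them has a smaller cell. \emph{Minus-runs} are
defined in the same way with ``larger'' in place of ``smaller''. Suppose a round
is the $\rho^+$-th of its plus-run and the $\rho^-$-th of its minus-run. Its
\emph{class} $G$ records its level, its lane, whether $\rho^+\ge\rho^-$, and the
power of two $\rho$ with
\[
  \rho\le\max\{\rho^+,\rho^-\}<2\rho .
\]
The class is known when the round arrives. It is \emph{long} if $\rho\ge Ln^2$,
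and \emph{short} otherwise. Each class has its own labeler from
Theorem~\ref{thm:labeler}, on the $n$ cells of its level, with parameters
\[
  t_G:=\lfloor2S/\rho\rfloor,\qquad H_G:=H(n,t_G),\qquad
  \lambda_G:=\begin{cases}(\rho/n^2)^{(1+q)/2},&G\text{ long},\\
  1,&G\text{ short}.\end{cases}
\]

\paragraph{Accounts.}
An \emph{account} of level $n$ is a tuple $A=(G',G,x,\sigma)$. Here $G$ is a
class of level $n$, $x$ is a cell, and $\sigma\in\{-1,+1\}$. The \emph{parent
class} $G'$ has level $n/2$, and the \emph{parent cell} is $\lfloor x/2\rfloor$.
Accounts of level $n_0$ have no parent. The account's forecast value is
\[
  p_A:=\begin{cases}(x-1)/n,&\sigma=+1,\\(x+2)/n,&\sigma=-1.\end{cases}
\]
It keeps a \emph{debt} $D_A$, which counts rounds owed to it for removing bias,
and two \emph{flush counters} $F_A^{\rm left},F_A^{\rm right}$, which count
rounds owed to it for removing noise. All three start at zero. The scheduler in
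Algorithm~\ref{alg:scheduler} assigns each offered round to one account, as
either a \emph{placement} or a \emph{spare}. Ties are broken in a fixed order.

\begin{algorithm}[ht]
\caption{Scheduling one offered round with conditional mean $e$}
\label{alg:scheduler}
\begin{algorithmic}[1]
\If{some account $A$, of level $n$ and sign $\sigma$, has $D_A>0$ and
$\sigma(e-p_A)\le-1/n$}\label{line:debt}
  \State Decrease $D_A$ by one and \Return a spare for $A$.
\EndIf
\For{$n=n_0,2n_0,4n_0,\dots$}
  \State The round \emph{reaches} level $n$. Let $x$ be its cell and $G$ its
  class.
  \If{some account $A$ with parent class $G$ and parent cell $x'$ has
  ($x<x'$ and $F_A^{\rm left}>0$) or ($x>x'$ and $F_A^{\rm right}>0$)}
  \label{line:flush}
    \State Decrease that counter by one and \Return a spare for $A$.
  \EndIf
  \State Submit the request $x$ to the labeler of $G$, unless its latest
  request was $x$.
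  \State $\sigma\gets$ the latest label given by the labeler of $G$.
  \If{$\sigma\ne0$}
    \State $A\gets(G',G,x,\sigma)$, where $G'$ is the round's class at level
    $n/2$, if any.
    \State Increase $D_A$ by $5$, and set both flush counters of $A$ to
    $\lceil2\Lambda n^2\rceil$.
    \State \Return a placement for $A$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Only long classes use the label $0$, and $\rho\le S$. The loop therefore ends at
a level $n\le\sqrt S$. There are $O(\Lambda)$ levels, $O(\Lambda)$ classes per
level, and $O(\Lambda^3)$ pairs $(G',G)$. From now on we consider only accounts
that receive a placement. For an account of level $n$ and sign $\sigma$,
\begin{equation}\label{eq:geometry}
  \frac1n\le\sigma(e_s-p_A)\le\frac2n\quad\text{on placements},
  \qquad |e_s-p_A|\ge\frac1n\quad\text{on spares}.
\end{equation}
For spares from Line~\ref{line:flush}, this holds because distinct cells of the
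parent class differ by at least $3$. For the same reason, the spares charged to
$F_A^{\rm left}$ have $e_s<p_A$, and those charged to $F_A^{\rm right}$ have
$e_s>p_A$.

\paragraph{Forecasting.}
Let $\rho$ and $\rho'$ be the parameters of $G$ and $G'$, with $\rho':=0$ at
level $n_0$. Put
\[
  M_A:=\max\{S/n,\rho,\rho'\} .
\]
Each account draws an independent uniform \emph{delay}
$\tau_A\in\{0,\dots,\lceil M_A/L\rceil-1\}$. Let $N_A$ be the number of rounds on
which it has forecast so far, and let $R_A$ be the sum of $y_s-p_A$ over them.
\begin{itemize}
  \item The account declines its first $\tau_A$ placements and forecasts $p_A$
  on all later ones.
  \item On a spare, it forecasts $p_A$ if $|R_A|>1$ and $R_A\cdot(e_s-p_A)<0$.
  Otherwise it declines.
\end{itemize}
The scheduler never reads $\tau_A$, $N_A$ or $R_A$. Hence the whole schedule is
a function of the outcomes, and is independent of the delays.

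\subsection{The single-pass lemma}

The \emph{cost} of a pass is the final value of
$\sum_{A:N_A>0}|R_A|^r/N_A^{r-1}$.

\begin{lemma}\label{lem:pass}
A pass with budget $S\ge S_0$ declines at most $11S/12$ rounds, and its expected
cost is $\lesssim S^\theta$. If $r>2+\kappa$, its expected cost is
$\lesssim S^{-(r-2-\kappa)/5}$.
\end{lemma}

\paragraph{Proof overview.}
Lemma~\ref{lem:blocks} shows that no labeler exceeds its round budget.
Lemma~\ref{lem:accounts} then bounds the number of accounts that are still owed
rounds at the end, and Lemma~\ref{lem:declined} counts the declined rounds.
Lemma~\ref{lem:residual} bounds each residual in terms of what its account is
owed. Finally, we average over the delays and sum over the classes.

\subsection{Lemmas for the proof of Lemma~\ref{lem:pass}}

List the rounds of one class in order. A \emph{block} is a maximal group of
consecutive rounds of this list that have the same cell.

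\begin{lemma}\label{lem:blocks}
A class $G$ with parameter $\rho$ meets at most $S/\rho$ cells and has at most
$t_G$ blocks. In particular, its labeler receives at most $t_G$ requests.
\end{lemma}

\begin{proof}
Suppose $\rho^+\ge\rho^-$ in $G$; the other case is symmetric. Every round of
$G$ lies in a plus-run of at least $\rho$ rounds. There are at most $S/\rho$
such runs, which proves the first claim.

Let $s<s'$ be consecutive rounds of $G$ in different cells. If $s'$ has the
larger cell, its plus-run begins after $s$, so $s'$ is the first round of $G$
in that run. If $s'$ has the smaller cell, the plus-run of $s$ ends before
$s'$, so $s$ is the last round of $G$ in that run. The first round of $G$ is
also the first round of $G$ in its run. Each run is therefore charged for the
start of at most two blocks. Finally, each block causes at most one request.
\end{proof}

At the end of the pass, set $\psi_A:=1$ if $D_A>0$, and set $\chi_A:=1$ if either
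flush counter of $A$ is positive. Otherwise these indicators are zero.

\begin{lemma}\label{lem:accounts}
Consider the accounts with a given pair $(G',G)$, and let $M$ be their common
value of $M_A$.
\begin{enumerate}
  \item There are at most $4S/M$ of them, and $M\ge S^{2/3}$.
  \item Each ends with $D_A\le10\rho$, and $\sum_A\psi_A\le2H_G/\lambda_G$.
  \item If their level exceeds $n_0$, then
  $\sum_A\chi_A\le8H_{G'}\lambda_{G'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:blocks}, these accounts use at most
$\min\{n,S/\rho,2S/\rho'\}\le2S/M$ cells, with two signs per cell. At level
$n_0$ we have $M\ge S^{4/5}$. At other levels $G'$ is long, so
$\rho'\ge L(n/2)^2\ge n^2$ and $M\ge\max\{S/n,n^2\}\ge S^{2/3}$.

For item~2, take an account with cell $x$ and sign $+1$; the other sign is
symmetric. A round of its lane with a smaller cell has cell at most $x-3$, so
its mean is at most $p_A-1/n$. Since that round got past Line~\ref{line:debt},
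the debt $D_A$ was zero at that time. The final debt thus comes from placements
after all such rounds. These placements lie in one plus-run and have
$\rho^+<2\rho$, so $D_A\le10\rho$. If there is such a placement, the request that
supplied its label is weakly rising. Item~1 of Theorem~\ref{thm:labeler} now
bounds $\sum_A\psi_A$.

For item~3, suppose $F_A^{\rm left}>0$ at the end. The counter has been positive
since the last placement of $A$. During that time, no round of $G'$ to the left
of the parent cell got past Line~\ref{line:flush}. So the request of $G'$ that
gave this placement its label $0$ is weakly rising. If $F_A^{\rm right}>0$, it is
weakly falling. Item~2 of Theorem~\ref{thm:labeler} allows at most
$2H_{G'}\lambda_{G'}$ such parent cells, each with at most four accounts.
\end{proof}

\begin{lemma}\label{lem:declined}
The pass declines at most $11S/12$ rounds.
\end{lemma}

\begin{proof}
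Line~\ref{line:debt} produces at most five spares per placement, and hence at
most $5S/6$ spares. By Lemma~\ref{lem:accounts}, the delays for one pair
$(G',G)$ sum to at most $4S/L$. So $O(\Lambda^3S/L)$ placements are declined.

Now consider the spares that Line~\ref{line:flush} gives to an account $A$ of
level $n$. They are rounds of $G'$ outside the parent cell, so none of them lies
between two placements of $A$ in the same block of $G'$. Thus $A$ receives at
most $2\lceil2\Lambda n^2\rceil$ of them for each block of $G'$ that contains one
of its placements. Each block contains placements of $O(\Lambda)$ accounts. As
$G'$ is long, it has at most $8S/(Ln^2)$ blocks. Summing over the
$O(\Lambda^2)$ classes gives $O(\Lambda^4S/L)$ spares. Since $L=\Lambda^5$, the
total is $5S/6+O(S/\Lambda)$, which suffices for large $S_0$.
\end{proof}

Let $\mathcal E$ be the event that, for every account, every $j$, and every $j$
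consecutive forecasts of that account,
\begin{equation}\label{eq:noise}
  \Bigl|\sum(y_s-e_s)\Bigr|\le\sqrt{2\Lambda j}.
\end{equation}
Such a group of rounds is specified by its length and its first offered round,
so there are at most $S^2$ choices. Given the delays, membership in a group is
decided before the outcome is drawn. The Azuma--Hoeffding inequality gives
$\Pr(\mathcal E^c)\le S^2\cdot2e^{-4\Lambda}=2S^{-2}$.

\begin{lemma}\label{lem:residual}
On $\mathcal E$, an account of level $n$ whose class has parameter $\rho$ ends
with
\[
  |R_A|\le1+\frac{5\psi_A}{n}\min\{\rho,N_A\}
  +2\Lambda\chi_A\min\bigl\{n,\sqrt{N_A}\bigr\}.
\]
\end{lemma}

\begin{proof}
By symmetry, let $\sigma=+1$. We use \eqref{eq:geometry}, \eqref{eq:noise}, and
the inequality $\sqrt{2\Lambda j}\le j/(2n)+\Lambda n$.

Suppose the final residual exceeds $1$. Let $s$ be the account's last forecast
before which $R_A\le1$. A forecast changes $R_A$ by at most $2$, and spares are
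used only when $|R_A|>1$, so $s$ is a placement. After $s$, the account
forecasts exactly on its placements and on its spares with mean below $p_A$.
Let $a$ and $b$ count these two kinds of rounds, with $s$ included in $a$. Then
\[
  R_A\le1+\frac{2a-b}{n}+\sqrt{2\Lambda(a+b)}
  \le1+\frac{5a-b}{2n}+\Lambda n .
\]
The $a$ placements added $5a$ to the debt, so at least $(5a-D_A)_+$ of the $b$
spares came from Line~\ref{line:debt}. If $\chi_A=0$, at least $2\Lambda n^2$
more were charged to $F_A^{\rm left}$ after the last placement. Hence
\[
  R_A\le1+\frac{\min\{D_A,5N_A\}}{2n}+\chi_A\Lambda n .
\]

Suppose instead that the final residual is below $-1$. The last forecast before
which $R_A\ge-1$ is again a placement. From that round on, the account makes $j$
forecasts, all with $e_s-p_A\ge1/n$. So $R_A\ge-1+j/(2n)-\Lambda n$. If
$\chi_A=0$, these forecasts include at least $2\Lambda n^2$ spares charged to
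$F_A^{\rm right}$, which gives the contradiction $R_A\ge-1$. Thus
$R_A\ge-1-\chi_A\Lambda n$.

Since $D_A\le10\rho\psi_A$, this proves the lemma unless $\chi_A=1$ and
$N_A<n^2$. In that case, the same two groups of rounds give
$|R_A|\le1+2N_A/n+\sqrt{2\Lambda N_A}\le1+2\Lambda\sqrt{N_A}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pass}}

\begin{proof}
Lemma~\ref{lem:declined} bounds the declined rounds. The cost is always $O(S)$,
so $\mathcal E^c$ contributes $O(1/S)$ to its expectation.

\paragraph{Averaging over the delays.}
For $1\le r\le3$, the numbers $r-1-q$ and $2+2q-r$ are nonnegative. Therefore
\[
  \min\{\rho,N\}^r\le\rho^{1+q}N^{r-1-q},\qquad
  \min\{n,\sqrt N\}^r\le n^{2+2q-r}N^{r-1-q}.
\]
By Lemma~\ref{lem:residual}, on $\mathcal E$ an account with $N_A>0$ costs
$\lesssim Z_AN_A^{-q}$, where
\[
  Z_A:=1+\psi_A\rho^{1+q}n^{-r}+\chi_An^{2+2q-r}.
\]
Condition on all outcomes. This fixes $Z_A$ and the number $P_A$ of placements
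of $A$, while $\tau_A$ remains uniform on $W=\lceil M_A/L\rceil$ values. If
$\tau_A\ge P_A$, the account never forecasts. Otherwise $N_A\ge P_A-\tau_A$. So
the conditional expectation of $N_A^{-q}\mathbf1\{N_A>0\}$ is at most
\[
  \frac1W\sum_{j=1}^Wj^{-q}\le W^{-q}(1+\ln W)\lesssim M_A^{-q}.
\]
It suffices to bound $M^{-q}\sum_AZ_A$ for each of the $O(\Lambda^3)$ pairs
$(G',G)$.

\paragraph{Lower-order terms.}
By Lemma~\ref{lem:accounts}, the constant terms of $Z_A$ contribute at most
$4SM^{-1-q}\le4S^{(1-2q)/3}$. At level $n_0$ there are at most $2n_0$ accounts
per class and $M\ge S/n_0$, so their $\chi_A$ terms contribute at most
$2n_0^{3+3q-r}S^{-q}\le2n_0^{2+2q}S^{-q}$. Both contributions are
$O(S^{(2-3q)/5})$. For $r\ge2$ this is $O(S^{-1/5})$. For $r\le2$ the exponent is
$1-3r/5\le1-r/2\le\theta$.

\paragraph{Main terms.}
Define
\[
  \Phi(n,t):=H(n,t)\,n^{2-r}\min\{1,n/t\}^q .
\]
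We claim that
\begin{equation}\label{eq:phi}
  \Phi(n,t)\le(n^2t)^\theta,\qquad\text{and}\qquad
  \Phi(n,t)\le n^{2+\kappa-r}\quad\text{if }r\ge2 .
\end{equation}
The second bound follows from $H(n,t)\le\max\{n,t\}^\kappa$ and $\kappa\le1$. If
$r\le2$ or $t\le n$, the first bound is \eqref{eq:constant-free} for $H$. In the
remaining case it follows from the second, because
$n^{2+\kappa-r}\le n^{3\theta}\le(n^2t)^\theta$.

Let $t=t_G$. The definition of $M$ gives
$M^{-q}\le2\rho^{-q}\min\{1,n/t\}^q$. If $G$ is short,
Lemma~\ref{lem:accounts} shows that the $\psi_A$ terms contribute at most a
constant times
\begin{equation}\label{eq:short}
  \frac{\rho}{n^2}\,\Phi(n,t)
  \le\Bigl(\frac\rho{n^2}\Bigr)^{1-\theta}(2S)^\theta\le L(2S)^\theta .
\end{equation}
If $G$ is long, the choice of $\lambda_G$ gives
\[
  \frac{\rho^{1+q}n^{-r}}{\lambda_G}=\lambda_Gn^{2+2q-r}
  =\rho^{(1+q)/2}n^{1+q-r}.
\]
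So the $\psi_A$ terms contribute at most a constant times
\begin{equation}\label{eq:long}
  H(n,t)\,\rho^{(1-q)/2}\,n^{1+q-r}\min\{1,n/t\}^q .
\end{equation}
At levels above $n_0$, apply the same identity to the long class $G'$. Since its
level is $n/2$ and $M\ge\max\{\rho',S/n\}$, item~3 of Lemma~\ref{lem:accounts}
bounds the $\chi_A$ terms by a constant times \eqref{eq:long} with the
parameters of $G'$.

It remains to bound \eqref{eq:long} for a long class, where $n^2\le\rho$ and
$\rho t\le2S$. If $r\ge2$, it equals $\Phi(n,t)\le(2S)^\theta$. If $r\le2$, it
equals $H(n,t)\rho^{1-r/2}\min\{1,n/t\}^q$. By monotonicity, this is at most
$\Phi(\lceil\sqrt\rho\,\rceil,t)\le(8S)^\theta$. Thus the expected cost is
$\lesssim S^\theta$.

If $r>2+\kappa$, use the second bound of \eqref{eq:phi} in \eqref{eq:short} and
\eqref{eq:long}. Every level satisfies $n\ge S^{1/5}/2$, so all main terms are
$\lesssim S^{-(r-2-\kappa)/5}$. The lower-order terms obey the same bound because
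$r-2-\kappa\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Run passes with budgets $S_1=T$ and $S_{j+1}=\lfloor11S_j/12\rfloor$, for as
long as $S_j\ge S_0$, with independent delays. Offer every round to the first
pass, and offer each round declined by pass $j$ to pass $j+1$. Fewer than $S_0$
rounds are declined by all passes; forecast $1/2$ on those. Conditioning on the
delays of earlier passes does not change the law of the outcomes, and it makes
the decision to offer a round to pass $j$ a function of earlier outcomes. So
Lemma~\ref{lem:pass} applies to every pass.

Announce each forecast clipped to $[0,1]$. This can only move an account's value
closer to its empirical frequency. By subadditivity, $\calerr_r(T)$ is at most
$S_0$ plus the sum of the costs of the passes. Its expectation is therefore
$O(T^\theta(\log T)^{O(1)})$. If $r>2+\kappa$, it is $O(1)$, since the budgets
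decrease geometrically and the bound of Lemma~\ref{lem:pass} has a negative
exponent.

All forecasts lie in a finite dyadic grid that depends only on $T$. Consider the
finite game in which one player picks a sequence in $\{0,1\}^T$ and the other
picks a deterministic forecaster on this grid. We have given a reply achieving
the stated bound to every mixed strategy of the first player. The minimax
theorem gives one randomized forecaster that achieves it on every sequence.
\end{proof}

\section{From pointer strategies to calibration lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $r\ge1$, we have $V_r(T)\ge T^{\theta(r)-o(1)}$.
\end{theorem}

We first construct a random request sequence in Lemma~\ref{lem:spread}, and then
convert it into outcomes in Lemma~\ref{lem:convert}.

\subsection{Spreading the requests}

Let $X=(X_1,\dots,X_\ell)$ be a random sequence in $[n]$, whose length $\ell$ may
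also be random. We call it \emph{$(n,t,\mu,u)$-hard} if $\ell\le t$ always, no
cell occurs more than $\mu$ times, and the following holds. Given any prefix
$X_1,\dots,X_i$ of positive probability, request $i$ is rising with probability
at least $u$ and falling with probability at least $u$.

\begin{lemma}\label{lem:spread}
Fix $n_*\ge2$ and $t_*\ge1$, and let $k_*=k(n_*,t_*)$. For every $J\ge1$, there
is a $(3n_*^J,t_*^J,\mu,u)$-hard sequence with
\[
  \mu=\bigl\lceil2J^2t_*\max\{1,t_*/n_*\}^J\bigr\rceil
  \qquad\text{and}\qquad u\,\E[\ell]=\Omega(k_*^J/J).
\]
The implied constant depends only on $t_*$.
\end{lemma}

\begin{proof}
Consider ordered rooted trees with all leaves at depth $J$, at most $t_*$
children per node, and a \emph{digit} in $[n_*]$ at each non-root node. The
leaves are revealed in order, together with their ancestors and digits, and a
labeler gives each leaf a sign. Call a leaf rising if each non-root node on its
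path has a smaller digit than all its later siblings. Define falling leaves
symmetrically. The \emph{payoff} is the number of rising leaves with a plus and
falling leaves with a minus. Iterating the construction of
Lemma~\ref{lem:product} produces, against any deterministic labeler, a tree with
payoff at least $k_*^J$.

Given a randomized labeler, apply this to the deterministic rule that gives each
leaf its more likely sign. On the resulting tree, the randomized labeler has
expected payoff at least $k_*^J/2$. By the minimax theorem, some random tree
achieves this against every labeler. Let $u_i$ and $d_i$ be the conditional
probabilities that leaf $i$ is rising and falling, at the time it is revealed.
Considering the labeler that picks the smaller one gives
$\E\sum_i\min\{u_i,d_i\}\ge k_*^J/2$. Terms below $t_*^{-J}/4$ contribute at most
$1/4$, and the other terms lie in $O(J)$ dyadic ranges. So there is $u>0$ with
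\[
  u\cdot\E\,\#\{i:\min\{u_i,d_i\}\ge u\}=\Omega(k_*^J/J).
\]

We next assign cells to the leaves. Set $B_0=1$, $g_h=\lfloor B_h/J\rfloor$ and
$B_{h+1}=n_*(B_h+g_h)$. Then $n_*^h\le B_h\le3n_*^h$ for $h\le J$. Give a node of
height $h<J$ and digit $x$ the offset $(x-1)(B_h+g_h)+\xi$. Here $\xi$ is uniform
on $\{0,\dots,g_h\}$, independently of the tree and of all other nodes. The cell
of a leaf is one plus the sum of the offsets on its path. By induction, the
offsets along a path strictly below a node of height $h$ sum to less than $B_h$.
Hence all cells lie in $[B_J]$, and of two siblings, one with a smaller digit has
strictly smaller cells. In particular, rising and falling leaves give rising and
falling requests.

Fix the tree and a leaf. At most $t_*^{h+1}$ other leaves have paths that first
differ from its path at a node of height $h$. Each of them shares its cell with
probability at most $1/(g_h+1)\le J/n_*^h$. Summing over $h<J$, the expected
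number of other leaves in its cell is at most $\mu/2$.

Keep leaf $i$ if $\min\{u_i,d_i\}\ge u$ and fewer than $\mu$ earlier leaves share
its cell, and let $X$ list the cells of the kept leaves. Given the tree, the
second condition holds with probability at least $1/2$ by Markov's inequality.
This gives the bound on $u\,\E[\ell]$. The decision to keep a leaf depends only
on the revealed part of the tree and on the variables $\xi$. Given this
information, a kept leaf is rising with probability $u_i\ge u$ and falling with
probability $d_i\ge u$. Deleting other leaves preserves both properties.
Averaging over the information consistent with a prefix of $X$ shows that $X$ is
hard.
\end{proof}

\subsection{The conversion lemma}

\begin{lemma}\label{lem:convert}
Let $X$ be $(n,t,\mu,u)$-hard, where $n$ exceeds an absolute constant. For every
$T\ge n^2t$,
\[
  V_r(T)=\Omega\!\left(\frac{n\,u\,\E[\ell]}{(\mu n\ln n)^{r-1}}\right).
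\]
\end{lemma}

\begin{proof}
There is an absolute constant $c\in(0,1)$ such that
$\E|a+\Sigma|\ge c\sqrt m$ for all real $a$, whenever $\Sigma$ is a centered
binomial variable with $m$ trials and success probability in $[1/4,3/4]$. Put
\[
  m:=\lfloor c^2n^2\rfloor,\qquad
  \eta:=\frac{c^2}{32\mu n(1+\ln n)},\qquad
  z_x:=\frac14+\frac{x}{2n}\quad(x\in\mathbb Z).
\]
The adversary draws $X$. In epoch $i\le\ell$ it plays $m$ independent outcomes
with mean $z_{X_i}$. It fills the remaining rounds with all ones or all zeros,
according to a fair coin. Against this fixed distribution it suffices to
consider a deterministic forecaster, which has finitely many possible values.

Let $\bin(p)$ be an integer $x$ minimizing $|p-z_x|$. Then
$|p-z_{\bin(p)}|\le1/(4n)$, and $|p-z_x|\ge|x-\bin(p)|/(4n)$ for all $x$. In this
proof, $R_i(p)$ and $N_i(p)$ denote the residual and count after epoch $i$.
Define
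\[
  w_i^\pm(p):=\E\bigl[(\pm R_i(p)-\eta N_i(p))_+\bigm|X\bigr].
\]
This is a function of $X_1,\dots,X_i$, and $w_0^\pm(p)=0$. If $X_i>\bin(p)$, then
$z_{X_i}-p\ge\eta$, so $R(p)-\eta N(p)$ is a submartingale during epoch $i$.
Hence $w_i^+(p)\ge w_{i-1}^+(p)$. Likewise, $w_i^-(p)\ge w_{i-1}^-(p)$ if
$X_i<\bin(p)$.

For a given $p$, a \emph{right stretch} is a maximal interval of epochs with
$X_i>\bin(p)$, a \emph{left stretch} is a maximal interval with $X_i<\bin(p)$,
and a \emph{hit} is an epoch with $X_i=\bin(p)$. Let
\[
  \Gamma:=\sum_p\Biggl(\,
  \sum_{i\text{ ends a right stretch}}w_i^+(p)
  +\sum_{i\text{ ends a left stretch}}w_i^-(p)
  +\sum_{i\text{ is a hit}}\bigl(w_i^+(p)+w_i^-(p)\bigr)\Biggr).
\]
We show that a fraction $\Omega(u)$ of $\Gamma$ remains at the end, and that
$\Gamma=\Omega(n\ell)$.

\paragraph{Bounding the error in terms of $\Gamma$.}
Fix $p$. Let $\Delta_i:=w_i^+(p)$ if $i$ is a hit or begins a right stretch. Let
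$\Delta_i:=w_i^+(p)-w_{i-1}^+(p)$ if $i$ continues a right stretch, and let
$\Delta_i:=0$ otherwise. Each $\Delta_i$ is a nonnegative function of
$X_1,\dots,X_i$, and $\sum_i\Delta_i$ is the sum of the terms $w_i^+(p)$ in
$\Gamma$.

All rising epochs with $X_i>\bin(p)$ lie in a right stretch that ends at $\ell$,
so their $\Delta_i$ sum to at most $w_\ell^+(p)$. At most one hit is rising, and
for that hit $w_i^+(p)\le w_\ell^+(p)$. Since $X$ is hard,
\[
  2\,\E[w_\ell^+(p)]\ge\E\sum_i\mathbf1\{i\text{ is rising}\}\Delta_i
  \ge u\,\E\sum_i\Delta_i .
\]
Adding the symmetric inequality and summing over $p$ gives
$\E\sum_p(w^+_\ell(p)+w^-_\ell(p))\ge u\,\E[\Gamma]/2$.

A final run of ones cannot decrease $(R(p)-\eta N(p))_+$. Indeed, each use of $p$
adds $1-p-\eta$ to $R(p)-\eta N(p)$, and if this is negative, then the positive
part is always zero. The same holds for zeros and $(-R(p)-\eta N(p))_+$. By
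\eqref{eq:excess},
\begin{equation}\label{eq:gamma}
  \E[\calerr_r(T)]\ge\eta^{r-1}u\,\E[\Gamma]/4 .
\end{equation}

\paragraph{Forecasts far from the mean.}
For the rest of the proof, condition on $X$. Call a round of epoch $i$
\emph{stray} if its forecast $p$ has $\bin(p)\ne X_i$. Let $U_i$ be the expected
number of stray rounds in epoch $i$, and put $U=\sum_iU_i$. Let $\nu_i(p)$ be
the expected number of uses of $p$ in epoch $i$, and put $\nu(p)=\sum_i\nu_i(p)$.
Note that $\sum_p\nu(p)=m\ell$.

For a right stretch $I=[a,b]$ of $p$,
\[
  \sum_{i\in I}(z_{X_i}-p)\nu_i(p)=\E[R_b(p)-R_{a-1}(p)]
  \le w_b^+(p)+w_{a-1}^-(p)+2\eta\nu(p).
\]
With $d_I:=\min_{i\in I}|X_i-\bin(p)|\ge1$, it follows that
\[
  \sum_{i\in I}\nu_i(p)\le4n\bigl(w_b^+(p)+w_{a-1}^-(p)\bigr)
  +\frac{8n\eta\nu(p)}{d_I}.
\]
Left stretches are symmetric. If $a>1$, then epoch $a-1$ is a hit or ends a left
stretch, so $w_{a-1}^-(p)$ is a term of $\Gamma$. Each term of $\Gamma$ is thus
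used at most twice when we sum over all stretches. No cell occurs more than
$\mu$ times, so for each $p$ we have $\sum_I1/d_I\le2\mu(1+\ln n)$. Therefore
\[
  U\le8n\Gamma+16\eta\mu n(1+\ln n)\,m\ell=8n\Gamma+c^2m\ell/2 .
\]
If $U\ge c^2m\ell$, this gives $\Gamma\ge c^2m\ell/(16n)=\Omega(n\ell)$.

\paragraph{Forecasts near the mean.}
Suppose instead that $U<c^2m\ell$. During epoch $i$, the sum of the residuals of
the values with $\bin(p)=X_i$ changes by $\Sigma_i-\Sigma_i'$, up to an error of
at most $m/(4n)\le c\sqrt m/4$. Here $\Sigma_i$ is the sum of $y_s-z_{X_i}$ over
the epoch, and $\Sigma_i'$ is the same sum over its stray rounds. The variable
$\Sigma_i$ is independent of the earlier epochs, and orthogonality of martingale
increments gives $\E|\Sigma_i'|\le\sqrt{U_i}/2$. Hence
\[
  \E\sum_{p:\,\bin(p)=X_i}|R_i(p)|\ge\frac34c\sqrt m-\frac12\sqrt{U_i}.
\]
Each value has at most $\mu$ hits. Keeping only the hits in $\Gamma$ and applying
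Cauchy--Schwarz gives
\[
  \Gamma\ge\frac34c\sqrt m\,\ell-\frac12\sqrt{U\ell}-\eta\mu m\ell
  \ge\frac18c\sqrt m\,\ell=\Omega(n\ell).
\]
In both cases $\Gamma=\Omega(n\ell)$, and \eqref{eq:gamma} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
If $\theta(r)=0$, use $V_r(T)\ge2^{-r}$. Otherwise, let $0<\theta'<\theta(r)$. By
the minimality of $\theta(r)$ and the bound $\opt\le2k$, there are $n_*,t_*$ with
\[
  \frac{n_*\,k(n_*,t_*)}{\max\{n_*,t_*\}^{r-1}}>(n_*^2t_*)^{\theta'} .
\]
Here $n_*\ge2$, since $k(1,t)=1$. For large $T$, let $J$ be the largest integer
with $9(n_*^2t_*)^J\le T$. Lemmas~\ref{lem:spread} and~\ref{lem:convert} give
\[
  V_r(T)\ge J^{-O(1)}
  \left(\frac{n_*\,k(n_*,t_*)}{\max\{n_*,t_*\}^{r-1}}\right)^{J}
  \ge T^{\theta'-o(1)} .
\]
Letting $\theta'$ tend to $\theta(r)$ proves the theorem.
\end{proof}

\section{Explicit exponents and the main theorem}\label{sec:final}

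\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r\le3$, combine Theorems~\ref{thm:upper} and~\ref{thm:lower},
Lemma~\ref{lem:exponents}, and the bound $V_r(T)\ge2^{-r}$. The bound
$\opt(n,t)=O(n^{0.0082540892}t^{0.9574603467})$ of \cite{DF} gives $\kappa<1$. So
for $r>3$ we have $\theta(r)=0$ and $2^{-r}\le V_r(T)\le V_3(T)=O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:numbers}]
We use two published results. Noarov \cite{Noarov} gives a forecaster with
$\E[\calerr_1(T)]\le T^{200/329+o(1)}$ against every adversary, and
\cite{Narrowing} shows that $\opt(n,n)=\Omega(n^{0.5699})$. The first result and
Theorem~\ref{thm:lower} give $\theta(1)\le200/329$. Since
$\max\{n,t\}\ge(n^2t)^{1/3}$, definition \eqref{eq:theta} gives
\[
  \theta(r)\le\max\Bigl\{0,\ \theta(1)-\frac{r-1}{3}\Bigr\}.
\]
In particular, $\theta(2)<0.2746$. The second result gives $\kappa\ge0.5699$.
Finally, Lemma~\ref{lem:exponents} gives
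$\kappa\le3\theta(1)-1\le271/329<0.8238$ and $\theta(2)\ge\kappa/3>0.1899$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
The oblivious bound is part of Theorem~\ref{thm:main}. The adaptive bound is
Proposition~\ref{prop:adaptive}.
\end{proof}

\appendix
\section{The adaptive adversary}

This appendix supplies the adaptive half of Theorem~\ref{thm:separation}. An
adversary who sees past forecasts can wait until a new value comes into use and
then move away from it, so random delays do not protect the forecaster.

\begin{proposition}\label{prop:adaptive}
For $2\le r<3$, we have $V_r^{\rm ad}(T)=\Omega(T^{(3-r)/23})$.
\end{proposition}

\begin{proof}
Let $T$ be large, and put $n=\lfloor T^{1/23}\rfloor$, $m=\lfloor T/n\rfloor$ and
$\eta=1/(4n)$. For $i\in[n]$, let
$I_i=[\frac14+(2i-2)\eta,\ \frac14+(2i-1)\eta)$. Divide $I_i$ into $n^5$
subintervals, each of length $2\delta$, where $\delta=1/(8n^6)$.

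\paragraph{The strategy.}
In stage $i=1,\dots,n$, the adversary picks a subinterval $J_i$ of $I_i$ that
contains no earlier forecast. It plays independent outcomes whose mean is the
midpoint $z_i$ of $J_i$. The stage is \emph{complete} once $J_i$ has received
$n^2$ forecasts. The adversary halts when stage $n$ is complete. It also halts
if the current $\ell_r$ error reaches $n$, if no unused subinterval exists, or if
a stage is incomplete after $m$ rounds.

After halting, it plays all ones or all zeros according to a fair coin. For a
value with $R>0$, a run of ones decreases neither $R$ nor $R/N$. The symmetric
statement holds for zeros. So the expected final error is at least half the
expected error at the halting time, and it suffices to show that the latter is
$\Omega(n^{3-r})$.

\paragraph{The stages are completed.}
Let $e_s$ be the mean played on round $s$. By the Azuma--Hoeffding inequality,
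the following hold with probability $1-o(1)$ for all $i\in[n]$ and $j\le T$. The
sum of $y_s-e_s$ over the first $j$ forecasts in $I_i$ is at most
$\sqrt{2j\ln T}$. The sum of $\operatorname{sign}(z_i-p_s)(y_s-z_i)$ over stage
$i$ is at least $-\sqrt{2m\ln T}$. We claim that on this event, either the error
reaches $n$ by the halting time or all stages are completed.

Suppose $I_i$ received $j\ge n^5$ forecasts before stage $i$. Each had
$e_s-p_s\le-\eta$, so their pooled residual is at most $-\eta j/2$. The error is
then at least $j(\eta/2)^r\ge n$. Otherwise, an unused subinterval exists. Next,
suppose stage $i$ is incomplete after $m$ rounds. Summing over the stage,
\[
  \sum_s\operatorname{sign}(z_i-p_s)(y_s-p_s)
  \ge(m-n^2)\delta-\sqrt{2m\ln T}\ge m\delta/2 .
\]
The left side is at most the sum of the $\ell_1$ errors at the start and the end
of the stage. One of them is therefore at least $m\delta/4\ge T/(64n^7)$. By
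H\"older's inequality, the $\ell_r$ error at that time is at least
$T(64n^7)^{-r}\ge n$. This proves the claim.

\paragraph{The error from completed stages.}
Let $\Sigma_i$ be the sum of $y_s-z_i$ over the rounds of stage $i$ with forecast
in $J_i$. If the stage is not completed, extend this sum to $n^2$ terms with
independent draws, choosing any $z_i\in I_i$ if it was never defined. Given
$z_i$, the sum is a centered binomial variable with $n^2$ trials. So
$\Pr(\Sigma_i\ge n)\ge c$ for an absolute constant $c>0$.

If the error reaches $n$ by the halting time with probability at least $c/3$, we
are done, because $n\ge n^{3-r}$. Otherwise, for each $i$, with probability at
least $c/2$ stage $i$ is completed and $\Sigma_i\ge n$. In that event,
\[
  W_i:=\Bigl(\sum_{p\in J_i}\bigl(R(p)-\eta N(p)\bigr)\Bigr)_+
  \ge n-n^2\delta-\eta n^2\ge n/2
\]
at the end of the stage. From then until the halting time, the mean exceeds
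every point of $J_i$ by at least $\eta$, so $W_i$ is a submartingale. Pooling the
values in each $J_i$ and applying \eqref{eq:excess}, the expected error at the
halting time is at least $\eta^{r-1}\cdot n\cdot cn/4=\Omega(n^{3-r})$.
\end{proof}

\end{document}
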